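# A Short Analysis of Asynchronous Decentralized SGD with Quantized and Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** SwarmSGD, introduced by Nadiradze, Sabour, Davies, Li and Alistarh, trains a model by random pairwise averaging while combining stale gradients, local steps and quantized messages. Its convergence proof uses nineteen lemmas and four potential functions. We give a proof with three short lemmas and one potential. It yields the convergence rate, the success probability and the communication bound on every connected graph, and it needs no separate bounds on gradient variance or data heterogeneity. We also show that the published rate omits a factor of the smoothness constant $L$, and is false as printed for large $L$. Our bound implies the printed one for $L\le 3$, and the corrected one for all $L$.

## 1 Introduction

In decentralized training, $n$ nodes each hold a model and some data, and there is no coordinator. The nodes run stochastic gradient descent (SGD) locally, and stay in agreement by averaging models with their neighbors in a graph.

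SwarmSGD (Nadiradze et al., 2021a) lowers the cost of this averaging in three ways. A node never waits for its partner, it computes several gradients between interactions, and it sends only quantized models. Its authors showed that the method still converges at rate $O(1/\sqrt T)$ on smooth non-convex objectives, where $T$ counts interactions. Their proof is long, largely because current models, outdated models and delays are each followed through a recursion of their own.

**Our Contribution.** We prove their main theorem with a single recursion. Three observations make this possible.

1. *Staleness needs no potential.* Whether the current initiator last acted at step $s$ is independent of everything up to and including step $s$. Its outdated model is therefore a mixture of models that were freshly averaged when they were written.
2. *Only the initiator's position enters the potential.* The quantization error is unbiased and drops out of the cross term. The gradient is applied at the midpoint of an edge, which is half an edge away from a uniformly random node. The gain from averaging pays for that half edge.
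3. *The mean performs biased SGD.* The bias needs only a first-moment estimate. The noise needs only the second-moment bound, which the theorem already pays for because of quantization.

The printed theorem needs a correction, which we explain in Section 4.

**Related Work.** The closest work is Nadiradze et al. (2021a), and we know of no other proof of their theorem. We keep their plan of showing that the models concentrate around their mean. We also keep their use of the Markov and Jensen inequalities to control the quantizer.

The quadratic potential and its contraction through the spectral gap come from load balancing and gossip (Ghosh and Muthukrishnan, 1996; Boyd et al., 2006). Reducing convergence to the distance between a node's view and a global iterate is the perturbed-iterate method (Mania et al., 2017), also formalized as elastic consistency (Nadiradze et al., 2021b). Our bound on local drift is as in Stich (2019), and the biased descent step is standard (Ajalloeian and Stich, 2020). Koloskova et al. (2022) showed, in a server model, that with bounded gradients the average delay can replace the maximum delay.

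The analyses of Lian et al. (2018), Koloskova et al. (2020) and Even et al. (2024) assume exact linear averaging, so they do not cover quantized models. Zakerinia et al. (2024) use the same quantizer and a similar potential for an algorithm with a central server.

## 2 Preliminaries

**The Distributed System Model.** Let $G$ be a connected graph on $n\ge2$ nodes, with degrees between $\rho_{\min}$ and $\rho_{\max}$. Let $\lambda_2$ be the second smallest eigenvalue of its Laplacian. At each step $t=0,\dots,T-1$, a uniformly random *initiator* $i_t$ picks a uniformly random neighbor $j_t$. These pairs are independent of each other and of all other random choices. We call their sequence the *schedule*.

**Stochastic Optimization.** The objective is $f=\frac1n\sum_k f_k$ on $\mathbb R^d$, with minimizer $x^*$. Node $k$ can draw independent stochastic gradients $\tilde g_k$. We assume, for all $k,x,y$:

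1. **Smooth gradients:** $\|\nabla f_k(x)-\nabla f_k(y)\|\le L\|x-y\|$.
2. **Unbiasedness and bounded second moment:** $\mathbb E\,\tilde g_k(x)=\nabla f_k(x)$ and $\mathbb E\|\tilde g_k(x)\|^2\le M^2$.

The original paper also assumes a variance bound $\sigma^2$ and a heterogeneity bound $\varsigma^2$. We use neither.

**Quantization Procedure.** SwarmSGD is built on the quantizer of Davies et al. (2021, Lemma 23 of the full version), with parameters $R\ge2$ and $\epsilon>0$. A call $\mathrm{Enc}(x)$ rounds $x$ to a random point $Q(x)$ and outputs a bit string. A reader tries to recover $Q(x)$ from this string and a nearby vector $y$, the *key*. The guarantees are as follows.

- **(Q1)** $\mathbb E\,Q(x)=x$ and $\|Q(x)-x\|\le(R^2+7)\epsilon$.
- **(Q2)** Fix $x,y$ with $\theta=\|x-y\|/\epsilon\le R^{R^d}$. Except with probability $O(R^{-d}\log\log(4+\theta))$, decoding *succeeds*: it returns $Q(x)$ from the first $B(\theta)=c_1d\log(R(2+\theta))$ bits. Here $c_1$ is an absolute constant.

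We take these parameters from the restatements in Nadiradze et al. (2021a) and Zakerinia et al. (2024), and separate the rounding from its recovery. Our proof applies to any quantizer satisfying (Q1) and (Q2). Appendix C.3 constructs one from scratch.

## 3 The SwarmSGD Algorithm

**The Communication Registers.** Node $k$ has a *current model* $X_t^k$ and an *outdated model* $\hat X_t^k$. The latter is the model it computed when it last initiated. All models start at a common point. Each of the two models is kept encoded in a register, and each write is an independent call to $\mathrm{Enc}$.

**The Communication Procedure.** Step $t$, with $(i,j)=(i_t,j_t)$, proceeds as follows.

1. Node $i$ draws an independent geometric number $K\ge1$ with mean $H$. Starting from $z_0=\hat X_t^i$, it computes $z_{q+1}=z_q-\eta\,\tilde g_i(z_q)$, and sets $u_t=z_0-z_K$.
2. For $k\in\{i,j\}$, it decodes $Q(\hat X_t^k)$ with key $\hat X_t^i$. It then decodes $Q(X_t^k)$ with key $Q(\hat X_t^k)$.
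3. It makes the following updates, leaving all other models unchanged:
$$X_{t+1}^j=\tfrac12\big(Q(X_t^i)+Q(X_t^j)\big),\qquad X_{t+1}^i=\hat X_{t+1}^i=X_{t+1}^j-u_t .$$
4. It writes the three new encodings. Its own two registers receive $B(T^{12})$ bits each, which is $O(d\log T)$ for the parameters below. The current-model register of $j$ receives as many bits as the key $Q(\hat X_t^j)$ requires, since the next reader will use that key.

As in the original paper, the cost of a step is the number of bits that $i$ reads from or writes to the registers of $j$. About $K$ we use only $\mathbb EK=H$ and $\mathbb EK^2\le2H^2$, so the constant choice $K=H$ is also covered.

## 4 The Convergence of SwarmSGD

Write $\mu_t=\frac1n\sum_kX_t^k$, and let $S$ be the event that every decoding succeeds.

**Theorem 4.1.** *Let $T\ge10n$, $\eta=n/\sqrt T$, $R=2+T^{3/d}$ and $\epsilon=\eta HM/(R^2+7)$. Then $\Pr[S]\ge1-c/T$ for an absolute constant $c$. Whenever this lower bound is positive,*
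$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla f(\mu_t)\|^2\,\big|\,S\big]\le\frac{2(f(\mu_0)-f(x^*))}{H\sqrt T}+\frac{4LHM^2}{\sqrt T}+722\,\frac{n^2\rho_{\max}^3H^2L^2M^2}{T\rho_{\min}\lambda_2^2},$$
*and, given $S$, the expected number of bits communicated at each step is*
$$O\Big(d\log\Big(2+\frac{\rho_{\max}^2}{\rho_{\min}\lambda_2}\Big)+\log T\Big).$$

**Discussion.** Theorem 4.1 of Nadiradze et al. (2021a) has the same parameters and the same first and last terms, with an unspecified constant in the last. Its expectations are also conditioned on successful decoding. In place of our middle term it has
$$\frac{6(\sigma^2+6H\varsigma^2)+12HM^2}{\sqrt T}.\tag{1}$$

The expression (1) comes from the term $\frac L2\mathbb E\|\mu_{t+1}-\mu_t\|^2$ of the descent inequality. The coefficient $L/2$ is dropped in the proof of their Theorem B.18. The two statements compare as follows.

- With the factor $L/2$ restored in (1), our theorem implies theirs for every $L$.
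- For $L\le3$, our theorem implies their inequality exactly as printed.
- For large $L$, the printed inequality is false. Appendix C.1 gives a counterexample.

The "$2+$" in the communication bound only keeps the logarithm positive. On a complete graph the ratio inside it is less than $1$.

**Proof Overview.** We analyze an *ideal run* in which decoding never fails. All distances are measured against $\delta=\eta HM$, the scale of both a gradient update and a rounding error. Lemma B.1 shows that $\mu_t$ performs SGD with a bias controlled by the distance from the initiator's outdated model to $\mu_t$. Lemma B.2 bounds the distance from current models to $\mu_t$, and Lemma B.3 transfers that bound to outdated models. These distance bounds give the rate, the failure probability and the bit count. We condition on $S$ only at the end.

## 5 Conclusions and Future Work

Under uniform activation, one quadratic potential suffices to handle staleness, local steps and quantization together. The argument relies on the second-moment bound $M$, which also sets the precision of the quantizer. It would be interesting to find an equally short proof under variance assumptions alone, or for nodes that act at unequal rates.

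## A Detailed Analytical Comparison

| Task | Nadiradze et al. (2021a) | This paper |
|---|---|---|
| Local steps and motion of the mean | Seven lemmas, using four moments of $K$ | Lemma B.1, using two moments |
| Current models | $\mathbb E\Gamma_t=O\big(n\delta^2\rho_{\max}^3/(\rho_{\min}\lambda_2^2)\big)$ | Lemma B.2: $O(n\delta^2\rho_{\max}^2/\lambda_2^2)$ |
| Outdated models | Six lemmas, three more potentials, two inductions | Lemma B.3, with no potential or induction |
| Decoding failures | Conditioned away throughout | One coupling, with conditioning at the end |
| Learning rate | The proof also assumes $\eta\le1/(8H)$ | No extra assumption |

## B The Complete Analysis

### B.1 Notation and Graph Properties

Put
$$\delta=\eta HM=(R^2+7)\epsilon,\qquad\kappa=\frac{\rho_{\max}}{\lambda_2},\qquad r=\frac{\rho_{\max}}{\rho_{\min}},\qquad\Lambda=\sqrt r\,\kappa\,\delta .$$
For a random vector $Z$, let $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2}$. This norm satisfies the triangle inequality.

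The potential is $\Gamma_t=\sum_k\|X_t^k-\mu_t\|^2$. The variational formula for $\lambda_2$, applied to each coordinate, gives
$$\sum_{\{k,l\}\in E(G)}\|X_t^k-X_t^l\|^2\ge\lambda_2\Gamma_t.\tag{2}$$

We also use the standard bounds $n^{-2}\le\lambda_2\le2\rho_{\max}$. (For the lower bound, a unit vector with sum zero has two entries at least $n^{-1/2}$ apart; apply Cauchy–Schwarz along a path between them.) They give $\kappa\ge\frac12$, $\delta\le2\Lambda$ and $r\kappa\le n^4$.

**The ideal run.** The ideal run uses the same random choices as the algorithm, but every decoding of $\mathrm{Enc}(x)$ is replaced by the correct value $Q(x)$. The two runs agree until a decoding fails. So $S$ is also the event that all decodings would succeed on the data of the ideal run, and on $S$ the runs coincide. *Until the last paragraph of this appendix, all variables refer to the ideal run.*

Let $\mathcal F_t$ be generated by the pairs, the local steps and the roundings of current models used in steps $0,\dots,t-1$. It determines all models at time $t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

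Fix the schedule. The rounding of a current model enters at most one update, after which that model is overwritten. The rounding of an outdated model enters no update. Therefore:

> **(F)** Given $\mathcal F_t$ and the whole schedule, the local steps of step $t$ and the four encodings read at step $t$ are independent, and each has its prescribed law.

When $t$ is fixed we write $i,j,u$ for $i_t,j_t,u_t$. The pair $(i,j)$ is independent of $\mathcal F_t$, with $\Pr[i=k]=1/n$ and $\Pr[j=k]\le r/n$. Hence any $\mathcal F_t$-measurable vectors $Z^1,\dots,Z^n$ satisfy
$$\|Z^j\|_{\mathbb E}\le\sqrt r\,\|Z^i\|_{\mathbb E}.\tag{3}$$

Finally, let $m=\frac12(X_t^i+X_t^j)$ be the midpoint and $\xi=\frac12(Q(X_t^i)+Q(X_t^j))-m$ the rounding error. A step then reads
$$X_{t+1}^i=m+\xi-u,\qquad X_{t+1}^j=m+\xi,\qquad\mu_{t+1}-\mu_t=\frac{2\xi-u}{n}.\tag{4}$$

### B.2 Properties of a Single Step

**Lemma B.1.** *Given $\mathcal F_t$ and the schedule, $\xi$ has mean zero and is independent of $u$, and the second moments of $\xi$, $u$ and $\mu_{t+1}-\mu_t$ are at most $\delta^2/2$, $2\delta^2$ and $4\delta^2/n^2$, respectively. Moreover,*
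$$\mathbb E_t[\mu_{t+1}-\mu_t]=-\frac{\eta H}{n}\big(\nabla f(\mu_t)+b_t\big),\qquad\text{where}\quad\|b_t\|_{\mathbb E}\le L\big(\|\hat X_t^i-\mu_t\|_{\mathbb E}+\delta\big).$$

*Proof.* Condition on $\mathcal F_t$ and the schedule. By (F) and (Q1), $\xi$ is the average of two independent centered vectors of norm at most $\delta$, and it is independent of $u$. By the triangle inequality, $z_q-z_0$ has root mean square at most $q\eta M$. So $u$ has second moment at most $\mathbb E[K^2]\eta^2M^2\le2\delta^2$. It follows that $2\xi-u$ has second moment at most $2\delta^2+2\delta^2$.

Now condition on $\mathcal F_t$ alone. The count $K$ is independent of the samples and $i$ is uniform, so
$$\mathbb E_tu=\eta\,\mathbb E_t\sum_{q<K}\nabla f_i(z_q)\qquad\text{and}\qquad H\nabla f(\mu_t)=\mathbb E_t\sum_{q<K}\nabla f_i(\mu_t).$$
Define $b_t=\mathbb E_tu/(\eta H)-\nabla f(\mu_t)$. By smoothness and $\mathbb E[K(K-1)/2]\le H^2$,
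$$\|b_t\|\le\frac LH\,\mathbb E_t\sum_{q<K}\big(\|\hat X_t^i-\mu_t\|+q\eta M\big)\le L\big(\mathbb E_t\|\hat X_t^i-\mu_t\|+\delta\big).$$
Taking root mean squares and using Jensen's inequality finishes the proof. ∎

### B.3 Upper Bounding Distances to the Mean

**Lemma B.2.** *For every $t$, $\mathbb E\Gamma_t\le44\,n\kappa^2\delta^2$. Consequently, each of $X_t^i$, $X_t^j$, $X_{t+1}^i$ and $X_{t+1}^j$ is within $11\Lambda$ of $\mu_t$ in the norm $\|\cdot\|_{\mathbb E}$.*

*Proof.* Let $D_t=\|X_t^i-X_t^j\|_{\mathbb E}$. Each edge is chosen with probability at least $2/(n\rho_{\max})$, so (2) gives
$$\|X_t^i-\mu_t\|_{\mathbb E}^2=\frac{\mathbb E\Gamma_t}{n}\le\frac\kappa2D_t^2.\tag{5}$$
The midpoint is half an edge away from $X_t^i$. Since $\kappa\ge\frac12$,
$$\|m-\mu_t\|_{\mathbb E}\le\sqrt{\kappa/2}\,D_t+\tfrac12D_t\le\sqrt{2\kappa}\,D_t.\tag{6}$$

The mean minimizes the sum of squared distances, so we may measure the new models from the old mean. By (4) and the parallelogram law,
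$$\Gamma_{t+1}\le\sum_k\|X_{t+1}^k-\mu_t\|^2=\Gamma_t-\tfrac12\|X_t^i-X_t^j\|^2+2\langle m-\mu_t,\,2\xi-u\rangle+\|\xi-u\|^2+\|\xi\|^2 .$$
Take expectations. By Lemma B.1, $\xi$ drops out of the inner product, and the last two terms contribute at most $3\delta^2\le6\kappa\delta^2$. Cauchy–Schwarz and (6) then give
$$\mathbb E\Gamma_{t+1}-\mathbb E\Gamma_t\le-\tfrac12D_t^2+4\sqrt\kappa\,\delta D_t+6\kappa\delta^2\le-\tfrac14D_t^2+22\kappa\delta^2.\tag{7}$$
By (5), $\mathbb E\Gamma_{t+1}\le(1-\frac1{2n\kappa})\mathbb E\Gamma_t+22\kappa\delta^2$. Since $\Gamma_0=0$, the first claim follows by induction.

In particular, $\|X_t^i-\mu_t\|_{\mathbb E}\le7\kappa\delta$. By (3), the vectors $X_t^i$, $X_t^j$ and $m$ are all within $7\Lambda$ of $\mu_t$. By (4) and Lemma B.1, the two new models are within $2\delta\le4\Lambda$ of $m$. ∎

**Lemma B.3.** *For every $t$, $\|\hat X_t^{i_t}-\mu_t\|_{\mathbb E}\le17\Lambda$.*

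*Proof.* For $s<t$, let $A_s$ be the event that $i_t=i_s$ and that this node does not initiate strictly between steps $s$ and $t$. These events are disjoint. On $A_s$ we have $\hat X_t^{i_t}=X_{s+1}^{i_s}$, and we set $\tau=t-s$. If no $A_s$ occurs, then $\hat X_t^{i_t}=\mu_0$, and we set $\tau=t$.

The probability $\Pr[A_s\mid\mathcal F_{s+1}]=\frac1n(1-\frac1n)^{t-s-1}$ is a constant, so $A_s$ is independent of $\mathcal F_{s+1}$. By Lemma B.2,
$$\|\hat X_t^{i_t}-\mu_{t-\tau}\|_{\mathbb E}^2=\sum_{s<t}\Pr[A_s]\,\|X_{s+1}^{i_s}-\mu_s\|_{\mathbb E}^2\le(11\Lambda)^2.\tag{8}$$

The delay $\tau$ is a geometric variable of mean $n$ truncated at $t$, so $\mathbb E\tau^2\le2n^2$. It is determined by the schedule. Given the schedule, each increment of $\mu$ has root mean square at most $2\delta/n$ by Lemma B.1. Hence
$$\|\mu_t-\mu_{t-\tau}\|_{\mathbb E}^2\le\mathbb E\big[(2\delta\tau/n)^2\big]\le8\delta^2\le(6\Lambda)^2 .$$
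The triangle inequality completes the proof. ∎

### B.4 The Convergence of SwarmSGD

*Proof of Theorem 4.1.*

**The rate.** Lemmas B.1 and B.3 give $\|b_t\|_{\mathbb E}\le19L\Lambda$. By smoothness,
$$f(\mu_{t+1})\le f(\mu_t)+\langle\nabla f(\mu_t),\mu_{t+1}-\mu_t\rangle+\tfrac L2\|\mu_{t+1}-\mu_t\|^2 .$$
Take expectations, and use Lemma B.1 together with $\langle g,g+b\rangle\ge\frac34\|g\|^2-\|b\|^2$:
$$\mathbb Ef(\mu_{t+1})\le\mathbb Ef(\mu_t)-\frac{\eta H}n\Big(\tfrac34\mathbb E\|\nabla f(\mu_t)\|^2-\|b_t\|_{\mathbb E}^2\Big)+\frac{2L\delta^2}{n^2}.$$
Summing over $t$ and substituting $\eta=n/\sqrt T$, we obtain
$$\frac3{4T}\sum_{t<T}\mathbb E\|\nabla f(\mu_t)\|^2\le\frac{f(\mu_0)-f(x^*)}{H\sqrt T}+\frac{2LHM^2}{\sqrt T}+361L^2\Lambda^2.\tag{9}$$

**The bit count.** Step $t$ involves four decodings and one remote write, each with an encoded vector $x$ and a key $y$. By Lemmas B.2 and B.3, (3) and (Q1), all these vectors are within $17\sqrt r\Lambda+\delta$ of $\mu_t$ in the norm $\|\cdot\|_{\mathbb E}$. So in all five cases $\theta=\|x-y\|/\epsilon$ satisfies
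$$\|\theta\|_{\mathbb E}=O(r\kappa\delta/\epsilon)=O(r\kappa R^2).\tag{10}$$
On $S$, the cost of the step is at most a sum of three terms $B(\theta)$. The function $B$ is increasing and concave, and $R\le3T^{3/d}$. Therefore
$$\mathbb EB(\theta)\le B(\|\theta\|_{\mathbb E})=O\big(d\log(2+r\kappa)+d\log R\big)=O\big(d\log(2+r\kappa)+\log T\big).\tag{11}$$

**The failure probability.** Since $r\kappa\le T^4$ and $R\le2+T^3$, (10) gives $\|\theta\|_{\mathbb E}=O(T^{10})$. By Markov's inequality for $\theta^2$, $\Pr[\theta>T^{12}]=O(T^{-4})$.

Suppose that $\theta\le T^{12}$. Then the register holds enough bits, and $\theta\le2^{T^3}\le R^{R^d}$. By (F), the encoding has its prescribed law given $x$ and $y$. So (Q2) bounds the probability of failure by $O(T^{-3}\log\log T)$. A union bound over the $4T$ decodings gives $\Pr[S]\ge1-c_0/T$ for an absolute constant $c_0$.

**Conditioning.** Take $c=3c_0$. If $T>c$, then $\Pr[S]\ge2/3$, so conditioning on $S$ multiplies the expectation of a nonnegative variable by at most $3/2$. On $S$ the algorithm coincides with the ideal run. Hence its conditional average squared gradient norm is at most $\frac32\cdot\frac43=2$ times the right side of (9), and its conditional expected cost obeys (11). Substituting
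$$\Lambda^2=\frac{n^2\rho_{\max}^3H^2M^2}{T\rho_{\min}\lambda_2^2}\qquad\text{and}\qquad r\kappa=\frac{\rho_{\max}^2}{\rho_{\min}\lambda_2}$$
gives the theorem. ∎

## C Additional Results

The proof of Theorem 4.1 does not use this appendix.

### C.1 The Factor $L$ Is Necessary

**Proposition C.1.** *There is an instance on which the rate with middle term (1) fails for all large $T$, whatever the constant in the last term.*

*Proof.* Take $n=2$, $d=1$, $H=1$ and $\mu_0=x^*=0$. Let $f_1=f_2=f$ have derivative $\varphi(x)=\max(-1,\min(1,Lx))$. Let each stochastic gradient be $\varphi$ plus an independent uniform sign. The assumptions of the original paper hold with $\sigma=\varsigma=1$ and $M=2$, so the printed bound is $90/\sqrt T+O(1/T)$. In this proof, implied constants may depend on $L$.

Consider the ideal run. Put $\gamma=T^{-1/2}$ and $Z=\frac1T\sum_{t<T}\mathbb E\varphi(\mu_t)^2$. By (9), $Z=O(\gamma)$. The increment $\Delta_t=\mu_{t+1}-\mu_t$ satisfies
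$$|\Delta_t|\le6\gamma,\qquad\mathbb E_t\Delta_t^2\ge\gamma^2,\qquad\mathbb E_t\Delta_t=-\gamma(\varphi(\mu_t)+b_t),\qquad\|b_t\|_{\mathbb E}=O(\gamma).$$
The second inequality comes from the independent sign.

The function $V(x)=-\cos Lx$ satisfies $|V'|\le L|\varphi|$, $V''\ge L^2(1-2\varphi^2)$ and $|V'''|\le L^3$. Expand $V(\mu_{t+1})$ around $\mu_t$ to second order, take expectations and sum over $t$. Using $T\gamma^2=1$, and Cauchy–Schwarz for the terms with $b_t$, we get
$$2\ge\mathbb EV(\mu_T)-V(\mu_0)\ge-L\sqrt T\,Z+\frac{L^2}2-O\big(\sqrt Z+Z+\gamma\big).$$
Thus $\liminf_{T\to\infty}\sqrt T\,Z\ge L/2-2/L$, which exceeds $99$ for $L=200$.

Since $\varphi^2\le1$, passing to the actual run and conditioning on any event of probability $1-O(1/T)$ changes $Z$ by only $O(1/T)$. ∎

### C.2 Removing the Degree Ratio

**Corollary C.2.** *In the rate of Theorem 4.1, the factor $\rho_{\max}^3/(\rho_{\min}\lambda_2^2)$ can be replaced by $O(\rho_{\max}^2/\lambda_2^2)$.*

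*Proof.* Summing (7) gives $\sum_{s<T}D_s^2\le88\kappa\delta^2T$. By (4), (6) and Lemma B.1,
$$\sum_{s<T}\|X_{s+1}^{i_s}-\mu_s\|_{\mathbb E}^2\le\sum_{s<T}\big(\sqrt{2\kappa}\,D_s+2\delta\big)^2=O(\kappa^2\delta^2T).$$
Now sum the identity in (8) over $t$. Each $s$ receives total weight at most $1$. With $\|\mu_t-\mu_{t-\tau}\|_{\mathbb E}^2\le8\delta^2$ and Lemma B.1, this gives $\frac1T\sum_t\|b_t\|_{\mathbb E}^2=O(L^2\kappa^2\delta^2)$. The derivation of (9) uses only this average. ∎

### C.3 An Elementary Quantizer

With shared randomness, (Q1) and (Q2) follow from the classical random binning argument (Cover, 1975). The construction below makes no attempt at computational efficiency.

Let $\delta=(R^2+7)\epsilon$. Round each coordinate of $x$, without bias, to an adjacent multiple of $\delta/\sqrt d$. The result $Q(x)$ satisfies (Q1). For each call, label every grid point with a fresh infinite string of shared random bits, and let $\mathrm{Enc}(x)$ be the label of $Q(x)$. (In SwarmSGD, identifying the call takes $O(\log T)=O(d\log R)$ further bits.)

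The reader lists the grid points $p_1,p_2,\dots$ by distance from its key $y$. It returns the first $p_k$ whose label agrees with $\mathrm{Enc}(x)$ in the first $\lceil\log_2(k^2R^d)\rceil$ bits. It stops at $Q(x)$ at the latest, and it errs with probability at most $\sum_kk^{-2}R^{-d}<2R^{-d}$.

If $Q(x)=p_k$, then the grid cubes centered at $p_1,\dots,p_k$ lie in the ball of radius $\|x-y\|+2\delta$ around $y$. A ball of radius $a$ has volume at most $(5a/\sqrt d)^d$, so $k\le(5(2+\theta))^d$. The reader therefore uses $O(d\log(R(2+\theta)))$ bits, which proves (Q2).
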